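\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\sn}[1]{[#1]_A}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
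\newcommand{\weak}{\rightharpoonup}

\title{\textbf{When Is Anchoring Necessary? Strong Convergence for Affine
Variational Inequalities in Hilbert Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the classical methods for monotone variational inequalities
converge in norm on affine problems in a real Hilbert space. The analysis
covers the proximal point, extragradient, subgradient extragradient, Tseng,
Popov and projection--contraction methods. For a bounded monotone linear
operator $A$, each of them converges strongly on every solvable problem with
linear part $A$ and finitely many linear constraints if and only if
$A(I+A)^{-1}$ is angle-bounded. Sufficiency extends to point-to-set operators
with a polyhedral subdifferential term. If the condition fails, four linear
inequalities with a Slater point defeat all the methods. For a skew operator,
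the condition means that the range is closed. We also give an explicit compact
skew operator and a single half-space for which neither the iterates nor their
averages converge in norm. With small steps, the iterates on this problem
retain $99\%$ of their initial distance to the unique solution, from every
feasible starting point. The example also shows that the Douglas--Rachford
method can converge only weakly for a closed subspace and one half of another
closed subspace.
\end{abstract}

\section{Introduction}

Many equilibrium, saddle-point and control problems in function spaces can be
written as
\begin{equation}\label{eq:VIP}
 \text{find }x^*\in C\text{ and }u^*\in T(x^*)\text{ with }
 \ip{u^*}{z-x^*}\ge0\qquad\forall z\in C.
\end{equation}
Here $C$ is a closed convex subset of a real Hilbert space $\Hi$, and
$T:\Hi\rightrightarrows\Hi$ is maximal monotone. We write $S^*$ for the set of
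solutions. Our subject is the simplest constrained case: $T(x)=Ax+q$ with $A$
bounded, linear and monotone, and $C$ a \emph{polyhedron}, that is, an
intersection of finitely many closed half-spaces.

The proximal point method \cite{Rockafellar1976}, the extragradient method
\cite{Korpelevich1976} and their relatives converge weakly to a solution.
Convergence in norm is usually enforced by anchoring the iteration at its
initial point; see \cite{Haugazeau1968,SolodovSvaiter2000,BelloCruzIusem2009}.
The present work starts from the anchored algorithm FSPA of D\'{i}az Mill\'{a}n
\cite{DiazMillan2026}, which treats one convex inequality with a Slater point.
Most test operators in that paper are affine with a skew part, and its
experiments do not establish an advantage over unanchored methods. This raises
a question that finite-dimensional experiments cannot decide. On problems with
such plain data, is the anchor needed at all?

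For general data it is needed. G\"uler \cite{Guler1991}, building on Baillon
\cite{Baillon1978}, answered a question of Rockafellar by showing that the
proximal point method can converge only weakly. Counterexamples are also known
for averaged iterations \cite{GenelLindenstrauss1975}, alternating projections
\cite{Hundal2004,BMR2004}, the Douglas--Rachford method
\cite{BuiCombettes2020,BuiLuoWang2026} and Ces\`aro means
\cite{BauschkeTung2026a,BauschkeTung2026b}. They rely on a nonlinear map,
function or cone built for the purpose. In the other direction, linear problems
without inequality constraints enjoy strong convergence
\cite{BBR1978,BrezisLions1978}; see \cite{BBGM2026} for a recent result of this
kind. In finite dimensions, standard methods converge linearly on monotone
affine problems over polyhedra \cite{Tseng1995}. One might therefore expect
finitely many linear inequalities to be harmless.

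We show that one inequality is enough to destroy norm convergence. Regard the
complex sequence space $\ell^2$ as a real Hilbert space, and put
\begin{equation}\label{eq:example}
 (Ax)_j=-\ii\,2^{-j^3}x_j,\qquad
 C=\Bigl\{x:\sum_{j\ge1}2^{-j^2}\re x_j\ge0\Bigr\}.
\end{equation}
Theorem~\ref{thm:halfspace} proves that all the classical methods fail to
converge strongly on this problem. The mechanism has an electrical reading, as
in the complementarity models of \cite{HCS2002}. The operator describes
lossless oscillators and the constraint is an ideal diode. The diode passes the
energy of each oscillator to the next, slower one before the numerical damping
of the method can remove it.

We then identify exactly the operators for which finitely many constraints can
have this effect. The criterion is the existence of $\kappa\ge0$ such that
\begin{equation}\label{eq:S}\tag{S}
 |\ip{Ax}{y}|\le\kappa\,\sn{x}\sn{y}\quad\forall x,y\in\Hi,
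 \qquad \sn{x}:=\bigl(\ip{Ax}{x}+\norm{Ax}^2\bigr)^{1/2}.
\end{equation}
Under \eqref{eq:S}, the classical methods converge strongly on every polyhedron
(Theorem~\ref{thm:sufficiency}). No compactness, closed range or error bound is
assumed. Without \eqref{eq:S}, they all fail on a cone defined by four
inequalities (Theorem~\ref{thm:necessity}). The second alternative includes the
Volterra operator and every skew operator whose range is not closed.

Section~\ref{sec:prelim} contains the required operator theory.
Section~\ref{sec:algorithms} describes the methods by one inequality.
Section~\ref{sec:convergence} proves sufficiency, Section~\ref{sec:halfspace}
analyses \eqref{eq:example}, and Section~\ref{sec:necessity} proves necessity.
Section~\ref{sec:positioning} compares the results with earlier work.

\section{Preliminaries}\label{sec:prelim}

We write $P_C$ for the projection onto $C$ and $N_C$ for its normal cone.
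Standard facts on resolvents, and Opial's lemma, are in
\cite{BauschkeCombettes2017}. The next two statements are from
\cite[Theorem~3.1 and Lemma~A.5]{Brezis1973}.

\begin{lemma}\label{lem:brezis}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $G$ be maximal monotone and $u^0\in\dom G$. There is a unique
Lipschitz curve $u:[0,\infty)\to\dom G$ with $u(0)=u^0$ and $-\dot u\in G(u)$
almost everywhere. It satisfies $\norm{\dot u}\le\dist(0,G(u^0))$. The distance
between two such curves is nonincreasing.
\item If $\phi\ge0$ is continuous, $\rho\ge0$ is integrable, $M\ge0$ and
$\phi(t)^2\le M^2+2\int_0^t\rho\phi$ on an interval $[0,t']$, then
$\phi(t)\le M+\int_0^t\rho$ there.
\end{enumerate}
\end{lemma}

From now on, $A:\Hi\to\Hi$ is bounded, linear and monotone.

\begin{lemma}\label{lem:basic}
The function $\sn{\cdot}$ is a seminorm. There is $L_A>0$ such that, for all
$x,y\in\Hi$,
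\[
 \norm{Ax}\le\sn{x}\le L_A\norm{x},\quad
 |\ip{Ax}{y}+\ip{Ay}{x}|\le2\sn{x}\sn{y},\quad
 \norm{A^*x}\le L_A\sn{x}.
\]
Moreover, $\ker A=\ker A^*$ and $\overline{\ran A}=(\ker A)^\perp$.
\end{lemma}

\begin{proof}
The square of $\sn{\cdot}$ is a nonnegative quadratic form, and
$\sn{x}\le M\norm{x}$ with $M^2=\norm A+\norm A^2$. The middle estimate follows
from the Cauchy--Schwarz inequality for $A+A^*$. It gives
$|\ip{Ay}{x}|\le(1+2M)\sn{x}\norm y$, so we may take $L_A=1+2M$. In particular
$\ker A\subseteq\ker A^*$, and the same argument applies to $A^*$.
\end{proof}

A monotone linear operator $B$ is \emph{angle-bounded} \cite{BrezisBrowder1975}
if, for some $\kappa$,
\begin{equation}\label{eq:angle}
 |\ip{Bv}{v'}|\le\kappa\,|v|_B|v'|_B\quad\forall v,v'\in\Hi,
 \qquad |v|_B:=\ip{Bv}{v}^{1/2}.
\end{equation}
For $B=A(I+A)^{-1}$, $v=x+Ax$ and $v'=y+Ay$, we have
$\ip{Bv}{v'}=\ip{Ax}{y}+\ip{Ax}{Ay}$. Hence \eqref{eq:S} holds exactly when
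$A(I+A)^{-1}$ is angle-bounded. We call \eqref{eq:S} the \emph{sector
condition}.

\begin{lemma}\label{lem:compression}
Let $E$ be a closed subspace of finite codimension. If $A$ satisfies
\eqref{eq:S}, then so does $A_E:=P_EA|_E$ on $E$, with a possibly larger
constant.
\end{lemma}

\begin{proof}
By induction we may assume that $E=\{a\}^\perp$ with $\norm a=1$. Put
$\ell(x)=\ip{Ax}{a}$. Then $\sn{x}^2=[x]_{A_E}^2+\ell(x)^2$ on $E$. The claim
is clear if $|\ell|$ is bounded on $E$ by a multiple of $[\cdot]_{A_E}$.
Otherwise there are $h_n\in E$ with $\ell(h_n)=1$ and $[h_n]_{A_E}\to0$. By
Lemma~\ref{lem:basic}, $A_Eh_n\to0$ and $A_E^*h_n\to0$. Given $x,y\in E$, the
functional $\ell$ vanishes at $x_n=x-\ell(x)h_n$ and at $y_m=y-\ell(y)h_m$. Thus
\[
 |\ip{A_Ex_n}{y_m}|\le\kappa\,[x_n]_{A_E}[y_m]_{A_E}.
\]
Let first $n\to\infty$ and then $m\to\infty$.
\end{proof}

The last lemma is an elementary case of the quadratic estimates for accretive
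operators; compare \cite{McIntosh1986}.

\begin{lemma}\label{lem:square}
If $B$ is bounded, linear and monotone, then
\[
 \int_0^\infty|(I+tB^*)^{-1}h|_B^2\,dt\le\frac\pi2\norm h^2
 \qquad\forall h\in\Hi.
\]
\end{lemma}

\begin{proof}
The derivative of $\norm{e^{-tB^*}h}^2$ is $-2|e^{-tB^*}h|_B^2$. Therefore
$\int_0^\infty|e^{-stB^*}h|_B^2\,dt\le\norm h^2/(2s)$ for $s>0$. Apply
Minkowski's integral inequality to
$(I+tB^*)^{-1}h=\int_0^\infty e^{-s}e^{-stB^*}h\,ds$, and use
$\int_0^\infty e^{-s}(2s)^{-1/2}ds=\sqrt{\pi/2}$.
\end{proof}

\section{Algorithms and standing assumptions}\label{sec:algorithms}

\begin{assumption}\label{ass:problem}
The operator $T$ is maximal monotone with $\dom T=\Hi$, the set $C$ is closed
and convex, and $S^*\ne\emptyset$.
\end{assumption}

This assumption is in force throughout. It makes $T+N_C$ maximal monotone, and
$S^*$ consists of the points $x\in C$ with $\ip{w}{x-z}\le0$ for all $z\in C$
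and $w\in T(z)$. The usual analyses of unanchored methods bound this Minty
expression by a decrease of distance; see
\cite{SolodovSvaiter1999,MonteiroSvaiter2010}. We take that bound as a
definition.

\begin{definition}\label{def:MF}
Let $\theta>0$, and let $(\lambda_k)$ be positive and bounded with
$\sum_k\lambda_k=\infty$. We call $(x^k)$ a \emph{Minty--Fej\'er sequence} if
there are $y^k\in C$ and $\gamma_k\ge0$, with $\gamma_0=0$ and $\gamma_k\to0$,
such that
\begin{equation}\label{eq:MF}
 \norm{x^{k+1}-z}^2+\gamma_{k+1}+\theta r_k^2
 \le\norm{x^k-z}^2+\gamma_k-2\lambda_k\ip{w}{y^k-z}
\end{equation}
for all $k$, $z\in C$ and $w\in T(z)$, where
$r_k^2=\norm{x^k-y^k}^2+\norm{x^{k+1}-y^k}^2$. We put
$\Lambda=\sup_k\lambda_k/\theta$. The sequence is \emph{regular} if
$\inf_k\lambda_k>0$.
\end{definition}

\begin{lemma}\label{lem:weak}
Inequality \eqref{eq:MF} implies that $(x^k)$ is bounded and
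$\sum_kr_k^2<\infty$. A regular Minty--Fej\'er sequence converges weakly to a
solution.
\end{lemma}

\begin{proof}
Take $(z,w)=(x^*,u^*)$ as in \eqref{eq:VIP}. Then $\norm{x^k-x^*}^2+\gamma_k$
decreases by at least $\theta r_k^2$ at step $k$, which proves the first claim.
In the regular case, \eqref{eq:MF} now gives $\limsup_k\ip{w}{y^k-z}\le0$ for
all $z\in C$ and $w\in T(z)$. Hence weak cluster points lie in $S^*$, and
Opial's lemma applies.
\end{proof}

\begin{proposition}\label{prop:methods}
Fix $\lambda>0$. Each method below generates a regular Minty--Fej\'er sequence,
with a bound on $\Lambda$ that is independent of $x^0$ and tends to zero with
$\lambda$. In \textup{(ii)--(iv)}, $T=F$ is single-valued and $L$-Lipschitz.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The proximal point method $x^{k+1}=(I+\lambda(T+N_C))^{-1}x^k$.
\item For $\lambda L<1$, Tseng's method \cite{Tseng2000}:
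\begin{gather*}
 y^k=P_C(x^k-\lambda Fx^k),\qquad x^{k+1}=x^k-\lambda v^k,\\
 v^k=(x^k-y^k)/\lambda+Fy^k-Fx^k.
\end{gather*}
Also the projection--contraction method \cite{SolodovTseng1996}, which instead
projects $x^k$ onto $\{z:\ip{v^k}{z-y^k}\le0\}$.
\item For $\lambda L<1$, the extragradient method
$x^{k+1}=P_C(x^k-\lambda Fy^k)$, with $y^k$ as in \textup{(ii)}. Also its
subgradient version \cite{CGR2011}, whose second projection is onto
$\{z:\ip{x^k-\lambda Fx^k-y^k}{z-y^k}\le0\}$.
\item For $3\lambda L<1$, Popov's method \cite{Popov1980}:
$y^k=P_C(x^k-\lambda Fy^{k-1})$ and $x^{k+1}=P_C(x^k-\lambda Fy^k)$, with
$y^{-1}=x^0$.
\item For a $\beta$-cocoercive $T=F$ and $\lambda<2\beta$, the projection
method $x^{k+1}=P_C(x^k-\lambda Fx^k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
These estimates are classical, and we recall them briefly. Write $x,y,x^+,r$
for $x^k,y^k,x^{k+1},r_k$. Take $\gamma_k=0$ except in (iv).

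Suppose that $x^+=x-\lambda_kv$ with $v\in(T+N_C)(y)$, and that
$\norm{x^+-y}\le\sigma\norm{x-y}$ with $\sigma<1$. Then
$\ip{v}{y-z}\ge\ip{w}{y-z}$, and the identity
\[
 \norm{x^+-z}^2=\norm{x-z}^2-2\lambda_k\ip{v}{y-z}+\norm{x^+-y}^2-\norm{x-y}^2
\]
gives \eqref{eq:MF} with $\theta=(1-\sigma^2)/2$. This covers (i), with
$y=x^+$, and Tseng's method, with $\sigma=\lambda L$. If $x\ne y$, the
projection--contraction step is the point $x-\lambda_kv$ of the line
$x+\mathbb Rv$ nearest to $y$, and $\lambda_k>0$. So the same $\sigma$ works.
Both $\lambda_k\norm v$ and $\lambda\norm v$ lie between $(1-\sigma)\norm{x-y}$
and $(1+\sigma)\norm{x-y}$, which bounds $\lambda_k/\lambda$ above and below.
If $x=y$, then $v=0$ and we take $\lambda_k=\lambda$.

In (iii) and (iv), $y=P_C(x-\lambda Fp)$ with $p=x$ or $p=y^{k-1}$. The
projection inequalities $\ip{x-\lambda Fy-x^+}{z-x^+}\le0$ and
$\ip{x-\lambda Fp-y}{x^+-y}\le0$, together with monotonicity, give
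\[
 \norm{x^+-z}^2\le\norm{x-z}^2-2\lambda\ip{Fz}{y-z}-r^2
 +2\lambda L\norm{p-y}\norm{x^+-y}.
\]
In (iii), take $\theta=1-\lambda L$. In (iv), the last term is at most
$\lambda L(\norm{p-x}^2+\norm{x-y}^2+2\norm{x^+-y}^2)$. Take
$\theta=1-3\lambda L$ and $\gamma_k=\lambda L\norm{x^k-y^{k-1}}^2$, which tends
to zero by Lemma~\ref{lem:weak}.

In (v), take $y=x^+$. The projection inequality and the bound
$\ip{Fx-Fz}{x^+-z}\ge-\norm{x^+-x}^2/(4\beta)$ give \eqref{eq:MF} with
$\theta=1-\lambda/(2\beta)$.
\end{proof}

We shall compare Minty--Fej\'er sequences with curves. Let
$t_k=\sum_{i<k}\lambda_i$. For $t=t_k+s\lambda_k$ with $0\le s<1$, define
$x(t)=(1-s)x^k+sx^{k+1}$, $y(t)=y^k$ and
\[
 V(t,z)=(1-s)\bigl(\norm{x^k-z}^2+\gamma_k\bigr)
 +s\bigl(\norm{x^{k+1}-z}^2+\gamma_{k+1}\bigr).
\]
The difference $V(t,z)-\norm{x(t)-z}^2$ is nonnegative and independent of $z$.
Hence $W:=\sqrt V$ is $1$-Lipschitz in $z$, and $W(t,z)\ge\norm{x(t)-z}$. Since
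$\norm{x(t)-y(t)}\le r_k$, inequality \eqref{eq:MF} gives, off the grid
$(t_k)$,
\begin{equation}\label{eq:dV}
 \partial_tV(t,z)\le-2\ip{w}{y(t)-z}-\Lambda^{-1}\norm{x(t)-y(t)}^2
 \qquad\forall z\in C,\ w\in T(z).
\end{equation}

\begin{lemma}\label{lem:tracking}
Let $T=A$. Let $z:[t',t'']\to C$ be Lipschitz, and let $b:[t',t'']\to\Hi$ be
bounded and measurable with $\ip{b(t)}{y}\ge0$ for all $y\in C$. Put $w=Az-b$.
Then, for every Minty--Fej\'er sequence and every $t\in[t',t'']$,
\[
 W(t,z(t))\le W(t',z(t'))+\int_{t'}^{t''}\norm{\dot z+w}
 +\Bigl(\int_{t'}^{t''}\bigl(2\ip{b}{z}+\Lambda\norm w^2\bigr)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $\ip{Az}{y-z}\ge\ip{w}{y-z}-\ip bz$. By \eqref{eq:dV}, almost
everywhere,
\begin{align*}
 \frac{d}{dt}V(t,z(t))
 &\le2\ip bz-2\ip{\dot z+w}{x-z}+2\ip{w}{x-y}-\Lambda^{-1}\norm{x-y}^2\\
 &\le2\ip bz+\Lambda\norm w^2+2\norm{\dot z+w}\,W(t,z(t)).
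\end{align*}
Integrate and apply Lemma~\ref{lem:brezis}(ii).
\end{proof}

\section{Convergence analysis}\label{sec:convergence}

In this section,
\begin{equation}\label{eq:polydata}
\begin{gathered}
 T=A+\partial f,\qquad
 f(x)=\max_{1\le i\le m'}\bigl(\ip{f_i}{x}+\alpha_i\bigr),\\
 C=\{x:\ip{a_i}{x}\le\beta_i,\ 1\le i\le m\}.
\end{gathered}
\end{equation}
The affine case is $m'=1$. Put $J=(I+T+N_C)^{-1}$ and $Y=I-J$. The map $Y$ is
firmly nonexpansive, and its zero set is $S^*$.

\begin{lemma}\label{lem:pieces}
Under \eqref{eq:S}, there is a finite partition $R_1,\dots,R_n$ of $\Hi$ such
that $Y$ agrees on each $R_\nu$ with an affine map whose linear part $B_\nu$ is
bounded, monotone and angle-bounded.
\end{lemma}

\begin{proof}
Classify $u\in\Hi$ by the constraints and the pieces of $f$ that are active at
$Ju$. Fix a class. Let $E$ be the orthogonal complement of its active normals
$a_i$ and of the differences of its active slopes $f_i$. If $u,u'$ lie in the
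class, then $h=Ju-Ju'\in E$. Elements of $(\partial f+N_C)(Ju)$ and
$(\partial f+N_C)(Ju')$ differ by a vector in $E^\perp$, so
$h+A_Eh=P_E(u-u')$. Thus $Yu-Yu'=B(u-u')$ with
\[
 B=I-(I+A_E)^{-1}P_E.
\]
For arbitrary $v,v'\in\Hi$, the vectors $h=v-Bv$ and $h'=v'-Bv'$ lie in $E$,
and $P_EBv=A_Eh$. Therefore
\[
 \ip{Bv}{v'}=\ip{A_Eh}{h'}+\ip{Bv}{Bv'}.
\]
Taking $v'=v$ shows that $\ip{Bv}{v}$ dominates both $[h]_{A_E}^2$ and
$\norm{Bv}^2$. Lemma~\ref{lem:compression} now gives \eqref{eq:angle}.
\end{proof}

A trajectory of $\dot u=-Y(u)$ may switch between these pieces infinitely
often. The next proof uses only estimates that are insensitive to the
switching.

\begin{proposition}\label{prop:flow}
Under \eqref{eq:S}, every solution of $\dot u=-Y(u)$ converges strongly.
\end{proposition}

\begin{proof}
For $x^*\in S^*$, we have $\frac d{dt}\norm{u-x^*}^2\le-2\norm{\dot u}^2$. So
$u$ is bounded, and $\dot u$ is Lipschitz and square integrable. Hence
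$Y(u(t))\to0$. By demiclosedness and Opial's lemma, $u(t)\weak\bar x\in S^*$.

If $u$ visits $R_\nu$ at arbitrarily large times, then passing to the weak
limit shows that the affine map of $R_\nu$ vanishes at $\bar x$. Choose $t'$ so
large that only such pieces are visited from time $t'$ on. Put
$v(t)=u(t'+t)-\bar x$, and let $B(t)=B_\nu$ when $u(t'+t)\in R_\nu$. Then
\[
 \dot v=-B(t)v,\qquad \ddot v=-B(t)\dot v\quad\text{almost everywhere}.
\]
The second identity holds whenever $\ddot v(t)$ exists and $t$ is not isolated
among the times spent in its piece; isolated times form a countable set. Define
\[
 \phi_0=|v|_{B(t)}^2=-\tfrac12\tfrac d{dt}\norm v^2,\qquad
 \phi_1=|\dot v|_{B(t)}^2=-\tfrac12\tfrac d{dt}\norm{\dot v}^2,\qquad
 \Delta=\int_0^\infty\phi_0.
\]
Let $\kappa$ be a common constant in \eqref{eq:angle} for $B_1,\dots,B_n$. Then
$\norm{\dot v}^2=-\ip{B(t)v}{\dot v}\le\kappa\sqrt{\phi_0\phi_1}$. Integration
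by parts gives
\[
 \int_0^st^2\phi_1\le\int_0^st\norm{\dot v}^2
 \le\kappa\sqrt\Delta\Bigl(\int_0^st^2\phi_1\Bigr)^{1/2},
 \qquad\text{so}\qquad\int_0^\infty t^2\phi_1\le\kappa^2\Delta.
\]

Fix a unit vector $h$, and put $h_\nu(t)=(I+tB_\nu^*)^{-1}h$. When
$B(t)=B_\nu$,
\[
 \ip{h}{\dot v}=\ip{h_\nu(t)}{\dot v+tB_\nu\dot v}
 =\ip{B_\nu(t\dot v-v)}{h_\nu(t)}.
\]
Consequently, whichever piece is active,
\[
 |\ip{h}{\dot v}|\le\kappa\bigl(\sqrt{\phi_0}+t\sqrt{\phi_1}\bigr)
 \Bigl(\sum_{\nu=1}^n|h_\nu(t)|_{B_\nu}^2\Bigr)^{1/2}.
\]
Integrate, use Cauchy--Schwarz and Lemma~\ref{lem:square}, and take the
supremum over $h$. This gives
\begin{equation}\label{eq:displacement}
 \sup_{t\ge t'}\norm{u(t)-u(t')}^2\le\frac{\pi n}2\kappa^2(1+\kappa)^2\Delta.
\end{equation}
Finally, $2\Delta=\norm{u(t')-\bar x}^2-\lim_t\norm{u(t)-\bar x}^2$ tends to
zero as $t'\to\infty$.
\end{proof}

\begin{theorem}\label{thm:sufficiency}
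Let $T$ and $C$ be as in \eqref{eq:polydata}, with $S^*\ne\emptyset$. If $A$
satisfies \eqref{eq:S}, then every regular Minty--Fej\'er sequence converges
strongly to a solution.
\end{theorem}

\begin{proof}
Fix $K$, and let $u$ solve $\dot u=-Y(u)$ on $[t_K,\infty)$ with $u(t_K)=x^K$.
Put $z=Ju\in C$ and $w=Yu\in(T+N_C)(z)$, so that $u=z+w$. Since $y(t)\in C$,
inequality \eqref{eq:dV} gives $\partial_tV(t,z)\le-2\ip{w}{y-z}$. Also
$\partial_tV(t,u)=\partial_tV(t,z)-2\ip{w}{\dot x}$. Hence, on $(t_k,t_{k+1})$,
\begin{align*}
 \frac d{dt}V(t,u(t))&\le2\ip{w}{x-y-\dot x}-2\norm w^2\\
 &\le\tfrac12\norm{x-y-\dot x}^2\le(1+2\lambda_k^{-2})r_k^2.
\end{align*}
It follows that
\[
 \sup_{k\ge K}\norm{x^k-u(t_k)}^2
 \le\gamma_K+\sum_{k\ge K}(\lambda_k+2/\lambda_k)r_k^2.
\]
The right side tends to zero as $K\to\infty$. For each $K$, the curve $u$
converges by Proposition~\ref{prop:flow}. Thus $(x^k)$ is a Cauchy sequence,
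and its limit lies in $S^*$ by Lemma~\ref{lem:weak}.
\end{proof}

\section{A skew operator on a half-space}\label{sec:halfspace}

In this section, $\Hi$ is the complex space $\ell^2$ with the real inner
product $\ip xy=\re\sum_jx_j\overline{y_j}$. Its coordinate vectors are $e_j$.
We take $T=A$ and $C$ from \eqref{eq:example}:
\[
 \omega_j=2^{-j^3},\quad a_j=2^{-j^2},\quad (Ax)_j=-\ii\omega_jx_j,\quad
 C=\{x:\ip ax\ge0\}.
\]
The operator $A$ is compact and skew, and $\norm a<1$. A solution satisfies
$Ax=\mu a$ for some $\mu\ge0$. Since $(a_j/\omega_j)\notin\ell^2$, this forces
$\mu=0$. Thus $S^*=\{0\}$.

Let $u^0\in C$ be a unit vector. By Lemma~\ref{lem:brezis}(i), there is a
Lipschitz curve $u$ in $C$ with $u(0)=u^0$ and, almost everywhere,
\begin{equation}\label{eq:diode}
 \dot u_l=\ii\omega_lu_l+a_l\mu\quad(l\ge1),\qquad
 \mu\ge0,\qquad\mu\ip au=0.
\end{equation}
In particular $\norm{u(t)}=1$ for all $t$. Put
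\[
 \tau_j=2\pi/\omega_j,\qquad s_j=1/\omega_{j+1}\ge\tau_j,\qquad
 \delta_j=300\cdot4^{-j}.
\]
The next lemma says that the first $j$ coordinates have been emptied by time
$s_j$, whatever $u^0$ is. It rests on the signs of $\mu$ and $\ip au$, which
turn bounds on their integrals into $L^1$ bounds.

\begin{lemma}\label{lem:slow}
For every $j\ge1$,
\begin{gather}
 \int_0^{2s_j}\mu\le\frac4{a_{j+1}},\qquad
 \frac1{s_j}\int_0^{s_j}\sum_{l\le j}|u_l|\le\delta_j,\label{eq:empty}\\
 \norm{u(t+s)-u(t)}\le\delta_j\qquad\forall t\ge s_j,\ s\in[0,\tau_j].
 \label{eq:slow}
\end{gather}
\end{lemma}

\begin{proof}
Integrating coordinate $j+1$ of \eqref{eq:diode} gives
$a_{j+1}\int_0^{2s_j}\mu\le2+2s_j\omega_{j+1}=4$.

Let $g=\sum_{l\le j}a_l\re u_l$. Since $\omega_l\re u_l$ is the derivative of
$\im u_l$,
\[
 \int_0^{2s_j}g\le2\sum_{l\le j}\frac{a_l}{\omega_l}\le\frac{4a_j}{\omega_j}.
\]
Feasibility gives $g\ge-\sum_{l>j}a_l\ge-2a_{j+1}$, so $|g|\le g+4a_{j+1}$.
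Hence
\begin{equation}\label{eq:L1}
 \frac1{s_j}\int_0^{2s_j}|g|
 \le\frac{4a_j\omega_{j+1}}{\omega_j}+8a_{j+1}\le12a_{j+1}.
\end{equation}

For $t\in[0,s_j]$, set $G(t)=\tau_j^{-1}\int_t^{t+\tau_j}|g|$ and
$m(t)=\int_t^{t+\tau_j}\mu$. Variation of constants gives
\begin{equation}\label{eq:duhamel}
 |u_l(t+s)-e^{\ii\omega_ls}u_l(t)|\le a_lm(t)\qquad(0\le s\le\tau_j).
\end{equation}
So $g(t+s)$ differs by at most $m(t)$ from
$\sum_{l\le j}a_l\re(e^{\ii\omega_ls}u_l(t))$. The frequencies
$\omega_1,\dots,\omega_j$ are distinct positive integer multiples of
$\omega_j$. Taking Fourier coefficients on $[0,\tau_j]$, we obtain
$a_l|u_l(t)|\le2(G(t)+m(t))$ for $l\le j$. Thus
$\sum_{l\le j}|u_l(t)|\le4(G(t)+m(t))/a_j$. By \eqref{eq:duhamel} again,
\begin{align*}
 \norm{u(t+s)-u(t)}
 &\le2\sum_{l\le j}|u_l(t)|+\tau_j\omega_{j+1}+m(t)\\
 &\le\frac{8G(t)+9m(t)}{a_j}+\tau_j\omega_{j+1}.
\end{align*}
By \eqref{eq:L1} and the bound on $\int\mu$, the means of $G$ and $m$ over
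$[0,s_j]$ are at most $12a_{j+1}$ and $4\tau_j\omega_{j+1}/a_{j+1}$. The mean
of the last line is therefore at most
\[
 \frac{96a_{j+1}}{a_j}+\frac{37\tau_j\omega_{j+1}}{a_ja_{j+1}}
 =48\cdot4^{-j}+74\pi\,2^{-j^2-j}\le\delta_j.
\]
This proves \eqref{eq:empty}. It also proves \eqref{eq:slow}, because
$\norm{u(t+s)-u(t)}$ is nonincreasing in $t$ by Lemma~\ref{lem:brezis}(i).
\end{proof}

\begin{theorem}\label{thm:halfspace}
Let $\Lambda_0>0$ and $0<\eta\le1/4$. There is $\varepsilon>0$ such that every
Minty--Fej\'er sequence for \eqref{eq:example} with $\Lambda\le\Lambda_0$ has
the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $x^0\in C$ and $\Lambda\norm{Ax^0}^2\le\varepsilon\norm{x^0}^2$, then
\[
 \dist(x^k,S^*)\ge(1-\eta)\dist(x^0,S^*)\qquad\forall k.
\]
\item If $x^0=e_m$ and $\Lambda\omega_m^2\le\varepsilon$, then neither the
averages $t_N^{-1}\sum_{k<N}\lambda_kx^k$ nor their real parts converge
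strongly.
\end{enumerate}
In particular, both conclusions hold for $x^0=e_m$ with $m$ large. If
$\Lambda\le\min\{\Lambda_0,\varepsilon\}$, then the conclusion of \textup{(i)}
holds for every feasible $x^0$.
\end{theorem}

\begin{proof}
Let $u$ be as in \eqref{eq:diode}, and let $j\ge8$. On $[s_j,s_{j+1}]$ we apply
Lemma~\ref{lem:tracking} to
\[
 z(t)=\frac1{\tau_j}\int_t^{t+\tau_j}u,\qquad
 b(t)=\Bigl(\frac1{\tau_j}\int_t^{t+\tau_j}\mu\Bigr)a.
\]
Here $w=Az-b=-\dot z$. By \eqref{eq:slow}, $\norm{z-u}\le\delta_j$ and
$\norm w\le\delta_j/\tau_j$. Since $A$ is skew, $2\ip bz$ is the derivative of
$\norm z^2$. Since $\norm u=1$,
\begin{align*}
 0\le1-\norm{z(t)}^2&=\frac1{\tau_j}\int_0^{\tau_j}\norm{u(t+s)-z(t)}^2ds\\
 &\le\frac1{\tau_j}\int_0^{\tau_j}\norm{u(t+s)-u(t)}^2ds\le\delta_j^2.
\end{align*}
So the integral of $2\ip bz$ over $[s_j,s_{j+1}]$ is at most $\delta_j^2$.
Moreover $s_{j+1}\le\tau_j^2$, because $(j+2)^3\le2j^3$ for $j\ge8$. The
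integral of $\norm w^2$ is therefore also at most $\delta_j^2$. We conclude
that
\[
 W(t,u(t))\le W(s_j,u(s_j))+\bigl(2+\sqrt{1+\Lambda}\bigr)\delta_j
 \qquad(s_j\le t\le s_{j+1}).
\]
Choose $j_0\ge8$ with $(2+\sqrt{1+\Lambda_0})\sum_{j\ge j_0}\delta_j\le\eta/2$,
and put $\varepsilon=\eta^2/(4s_{j_0})$. On $[0,s_{j_0}]$, apply
Lemma~\ref{lem:tracking} with $z=u$ and $b=\mu a$. There $\ip bz=0$, $w=-\dot
u$ and $\norm w\le\norm{Au^0}$. Adding the estimates, we find that every unit
vector $u^0\in C$ with $\Lambda\norm{Au^0}^2\le\varepsilon$ satisfies
\begin{equation}\label{eq:shadow}
 \norm{x(t)-u(t)}\le\norm{x^0-u^0}+\eta\qquad\forall t\ge0.
\end{equation}
For this problem, a positive multiple of a Minty--Fej\'er sequence is again
one, with the same $\Lambda$. So in (i) we may assume $\norm{x^0}=1$ and take
$u^0=x^0$. Since $\norm{u(t)}=1$, this proves (i).

For (ii), take $u^0=e_m$ and $j\ge m$. If $l>j$, then
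$u_l(t)=a_l\int_0^te^{\ii\omega_l(t-s)}\mu(s)\,ds$. For $t\le s_j$, this and
\eqref{eq:empty} give
\[
 \re u_{j+1}(t)\ge|u_{j+1}(t)|\cos1,\qquad
 \sum_{l\ge j+2}|u_l(t)|\le\frac{8a_{j+2}}{a_{j+1}}=4^{-j}.
\]
As $\sum_l|u_l|\ge1$, the mean of $\re u_{j+1}$ over $[0,s_j]$ is at least
$(1-\delta_j-4^{-j})\cos1$. This exceeds $1/2$ for large $j$. By
\eqref{eq:shadow},
\[
 \Bigl\langle\frac1{s_j}\int_0^{s_j}\re x(t)\,dt,\ e_{j+1}\Bigr\rangle
 \ge\frac14\qquad\text{for large }j.
\]
Since $e_j\weak0$, these time means do not converge strongly. If
$t_N\le s_j<t_{N+1}$, they differ by $o(1)$ from
$t_N^{-1}\sum_{k<N}\lambda_k\re x^k$, because $(x^k)$ and $(\lambda_k)$ are
bounded and $x^{k+1}-x^k\to0$. This proves (ii).
\end{proof}

The value of $\varepsilon$ obtained here is very small. For steps of ordinary
size, failure is still the generic behaviour.

\begin{corollary}\label{cor:generic}
Apply the proximal point, extragradient or Tseng method to \eqref{eq:example},
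with any step allowed in Proposition~\ref{prop:methods}. The starting points
from which it converges strongly form a nowhere dense subset of $\Hi$.
\end{corollary}

\begin{proof}
With $b=(I-\lambda A)^{-1}a$, we have $\ip ba=\norm b^2$, and substitution
shows that
\begin{equation}\label{eq:resolvent}
 (I+\lambda(A+N_C))^{-1}x
 =(I+\lambda A)^{-1}\Bigl(x+\frac{\max\{-\ip bx,0\}}{\norm b^2}\,a\Bigr).
\end{equation}
In all three cases, the iteration map $M$ is continuous and positively
homogeneous. As $A$ is compact and $C$ is a half-space, $I-M$ is sequentially
weak-to-norm continuous. Hence, for fixed $x$, $k$ and $\rho>0$,
\[
 M^k(x+\rho e_m)-M^k(x)-\rho e_m\to0\qquad(m\to\infty).
\]
Suppose that $M^k(x)\to0$, and fix $k$ with $\norm{M^k(x)}<\rho/4$. For large
$m$, the map $M^k$ sends a neighbourhood of $x+\rho e_m$ into the ball of
radius $\rho/2$ about $\rho e_m$. By \eqref{eq:shadow} and homogeneity, orbits
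starting in that ball keep norm at least $\rho/4$. Since $\rho$ is arbitrary
and $0$ is the only possible limit, the claim follows.
\end{proof}

\section{Necessity of the sector condition}\label{sec:necessity}

An operator that violates \eqref{eq:S} need not have invariant planes of
rotation. We use the following substitute.

\begin{lemma}\label{lem:pairs}
If \eqref{eq:S} fails, there is a sequence of pairs $(p,q)$ in
$\overline{\ran A}$ such that, with $\omega=\ip{Ap}{q}$ and $d=\sn p+\sn q$,
\[
 \norm q=1,\quad 0<\omega\le d,\quad p\to0,\quad q\weak0,\quad d\to0,\quad
 d^2/\omega\to0.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, there are $x,y\in\overline{\ran A}$ with
$\sn x=\sn y=1$ and $M=\ip{Ax}{y}$ arbitrarily large. Replacing $(x,y)$ by
$(-y,x)$ changes $M$ by at most $2$, so we may assume $\norm x\le\norm y$. Put
$q=y/\norm y$ and $p=M^{-1/2}x/\norm y$. Then $\norm p\le M^{-1/2}$,
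$\omega=M^{1/2}/\norm y^2$ and $d\le2/\norm y$. Also
$\omega\le\norm{Ap}\le d$, so $d\le d^2/\omega\le4M^{-1/2}$. Let $M\to\infty$.
Since $Aq\to0$, every weak cluster point of the vectors $q$ lies in
$\ker A\cap\overline{\ran A}=\{0\}$.
\end{proof}

\begin{theorem}\label{thm:necessity}
Suppose that $A$ violates \eqref{eq:S}. Then there is a cone $C$, defined by
four linear inequalities with a Slater point, with the following property. For
every $\Lambda_0>0$, there is an open ball centred in $C$ such that no
Minty--Fej\'er sequence for $T=A$ that starts in this ball and has
$\Lambda\le\Lambda_0$ converges strongly.
\end{theorem}

\begin{proof}
Note that $0\in S^*$ for every closed convex cone $C$. We choose constraints
that turn the iterates from $q_j$ to $q_{j+1}$, for an almost orthonormal
sequence $(q_j)$. Two constraints serve the odd indices and two serve the even
ones. Below, $l\in\{1,2\}$ and $\eta_j=2^{-j}$, and $i\equiv j$ means equal
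parity.

\emph{Step 1: the constraints.} We select pairs $(p_j,q_j)$ from
Lemma~\ref{lem:pairs}, with their numbers $\omega_j,d_j$, together with weights
$\alpha_j>0$ and vectors $c_j^l$. Write
\begin{align*}
 m_j^1&=Aq_j+\omega_jq_{j+1}+\eta_j\omega_j(q_j+q_{j+1}),\\
 m_j^2&=Ap_j-\omega_jq_j+\eta_j\omega_j(q_j+q_{j+1}).
\end{align*}
Set $\alpha_0=\omega_0=1$. Before stage $j\ge1$, the pairs and weights with
index below $j$ are known, as are the $c_i^l$ with $i\le j-2$. Define
\[
 \beta_j=\eta_j^3\min_{0\le i<j}\alpha_i\omega_i,\qquad
 h_j^l=\sum_{\substack{1\le i<j\\ i\equiv j}}\alpha_ic_i^l,\qquad
 K_j=1+\frac{\norm{h_j^1}+\norm{h_j^2}}{\beta_j}.
\]
Choose $(p_j,q_j)$ so far along the sequence that
\begin{equation}\label{eq:choice}
 \norm{p_j}+\sum_{1\le i<j}|\ip{q_i}{q_j}|\le\eta_j^3,\quad
 K_j^2d_j^2\le\eta_j^3\omega_j,\quad K_jd_j\le\eta_j^3\omega_{j-1},
\end{equation}
and put $\alpha_j=\beta_j/d_j$. If $j\ge2$, the vectors
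$m_{j-1}^l\in\overline{\ran A}$ are now defined. Choose $c_{j-1}^l$ with
$\norm{Ac_{j-1}^l-m_{j-1}^l}\le\eta_{j-1}^3\omega_{j-1}$. This completes stage
$j$.

Since $\omega_i\le d_i$, we have $\norm{Ac_i^l}\le4d_i$. Therefore
\[
 \sum_{i>j}\alpha_i\norm{Ac_i^l}\le4\sum_{i>j}\beta_i
 \le\eta_j^3\alpha_j\omega_j.
\]
So the series $b_j^l=\sum_{i\ge1,\,i\equiv j}\alpha_iAc_i^l$ converges. It
depends only on $l$ and the parity of $j$. Let
\[
 C=\{x:\ip{b_j^l}{x}\ge0\text{ for }j,l\in\{1,2\}\}.
\]
Put $g_j^l=h_j^l/\alpha_j$. The construction gives
\begin{gather}
 \norm{b_j^l/\alpha_j-m_j^l-Ag_j^l}\le2\eta_j^3\omega_j,\label{eq:normals}\\
 \norm{g_j^1}+\norm{g_j^2}\le K_jd_j\le K_j^2d_j^2/\omega_j\le\eta_j^3,\qquad
 d_{j+1}\le\eta_j^3\omega_j.\label{eq:small}
\end{gather}

\emph{Step 2: feasible arcs.} For $j\ge2$ and $0\le\varphi\le\pi/2-\eta_j$, let
\[
 z=z_j(\varphi)=(q_j+g_j^1)\cos\varphi+(q_{j+1}+p_j+g_j^2)\sin\varphi.
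\]
The constants in $O(\cdot)$ below depend only on $L_A$. By \eqref{eq:choice}
and \eqref{eq:small}, the inner products of $z$ with $q_{j-1},q_j,q_{j+1}$ are
$0,\cos\varphi,\sin\varphi$, up to $O(\eta_j^3)$. Moreover $\sn z=O(K_jd_j)$,
so Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:adjoint}
 |\ip{Av}{z}|=O(K_jd_j)\norm v\qquad\forall v\in\Hi.
\end{equation}
The same lemma gives $\ip{Aq_j}{p_j}=-\omega_j+O(d_j^2)$ and
$\norm{A^*q_{j+1}}=O(d_{j+1})$. Also $\ip{Aq_j}{q_j}$ and $\ip{Ap_j}{p_j}$ lie
in $[0,d_j^2]$, and $\norm{Aq_j},\norm{Ap_j}\le d_j$. Since
$K_jd_j^2+d_{j+1}\le2\eta_j^3\omega_j$, we obtain
\[
 \ip{Aq_j}{z}=-\omega_j\sin\varphi+O(\eta_j^3\omega_j),\qquad
 \ip{Ap_j}{z}=\omega_j\cos\varphi+O(\eta_j^3\omega_j).
\]
By \eqref{eq:adjoint}, $\ip{Ag_j^l}{z}=O(K_j^2d_j^2)=O(\eta_j^3\omega_j)$. Now
\eqref{eq:normals} gives, for both values of $l$,
\begin{equation}\label{eq:own}
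 \ip{b_j^l}{z}/\alpha_j
 =\omega_j\bigl(\eta_j(\cos\varphi+\sin\varphi)+O(\eta_j^3)\bigr).
\end{equation}
For the other two constraints, use \eqref{eq:normals} at index $j-1$. By
\eqref{eq:adjoint} and \eqref{eq:choice}, the vectors $Aq_{j-1}$, $Ap_{j-1}$
and $Ag_{j-1}^l$ contribute $O(\eta_j^3\omega_{j-1})$. As
$\cos\varphi\ge\eta_j/2$,
\[
 \ip{b_{j-1}^l}{z}/\alpha_{j-1}
 \ge\omega_{j-1}\bigl(\eta_{j-1}\cos\varphi-O(\eta_j^3)\bigr)
 \ge\omega_{j-1}\bigl(\eta_j^2-O(\eta_j^3)\bigr).
\]
So for large $j$ the whole arc $z_j$ satisfies the four inequalities strictly.
In particular, there is a Slater point.

\emph{Step 3: tracking.} Fix a large $j_0$. Put $s_{j_0}=0$ and
$s_{j+1}=s_j+(\pi/2-\eta_j)/\omega_j$ for $j\ge j_0$; then $s_j\to\infty$. On
$[s_j,s_{j+1}]$, take
\[
 \varphi=\omega_j(t-s_j),\qquad z=z_j(\varphi),\qquad
 b=(b_j^1\cos\varphi+b_j^2\sin\varphi)/\alpha_j.
\]
Then $\ip by\ge0$ for $y\in C$, and $\ip bz=O(\eta_j\omega_j)$ by
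\eqref{eq:own}. The terms $Ag_j^l$ cancel in $w=Az-b$. By \eqref{eq:normals}
and \eqref{eq:small},
\[
 w=\omega_j(q_j\sin\varphi-q_{j+1}\cos\varphi)+O(\eta_j\omega_j)
 =-\dot z+O(\eta_j\omega_j).
\]
The interval has length at most $2/\omega_j$, and $\omega_j\le\eta_j$. By
Lemma~\ref{lem:tracking}, $W(t,z(t))$ increases on it by at most
$O(\sqrt{(1+\Lambda_0)\eta_j})$. The end of $z_j$ and the start of $z_{j+1}$
are both $q_{j+1}+O(\eta_j)$, so changing arcs adds $O(\eta_j)$.

These errors are summable. Choose $j_0$ so that their total is at most $1/8$.
If $\norm{x^0-z_{j_0}(0)}<1/8$, then $\norm{x(s_j)-z_j(0)}\le1/4$ for all
$j\ge j_0$. Since $\norm{z_j(0)-z_{j+1}(0)}\to\sqrt2$, the curve $x(t)$ has no
strong limit. Neither has $(x^k)$.
\end{proof}

Proposition~\ref{prop:methods} and Theorems~\ref{thm:sufficiency}
and~\ref{thm:necessity} give the characterisation.

\begin{theorem}\label{thm:main}
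Let $A$ be bounded, linear and monotone. Fix any method of
Proposition~\ref{prop:methods} that applies to $A$, with an admissible step.
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The method converges strongly, from every starting point, on every
solvable problem \eqref{eq:VIP} with $T(x)=Ax+q$ and $C$ a polyhedron.
\item It converges strongly, from every feasible starting point, whenever $T=A$
and $C$ is a cone defined by four linear inequalities with a Slater point.
\item $A$ satisfies \eqref{eq:S}; equivalently, $A(I+A)^{-1}$ is angle-bounded.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:operators}
Let $P$ be the projection onto $\overline{\ran A}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Angle-bounded operators, and in particular self-adjoint monotone ones,
satisfy \eqref{eq:S}. So does every $A$ with closed range. Indeed, in that case
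$\norm{Py}\le\kappa\norm{Ay}$ for some $\kappa$, and $\ip{Ax}{y}=\ip{Ax}{Py}$.
\item For skew $A$, condition \eqref{eq:S} says that
$\norm{Py}\le\kappa\norm{Ay}$ for all $y$. It therefore holds if and only if
$\ran A$ is closed.
\item The Volterra operator $(Ax)(t)=\int_0^tx$ on $L^2(0,1)$ is monotone,
since $\ip{Ax}{x}=\frac12(\int_0^1x)^2$. For $x=\cos2\pi nt$ and
$y=\sin2\pi nt$, we have $\ip{Ax}{y}=1/(4\pi n)$ and $\sn x\sn y=O(n^{-2})$.
Thus \eqref{eq:S} fails.
\item On complex $\ell^2$, the operator $(Ax)_j=(j^{-2}-\ii j^{-1})x_j$ is
strictly monotone and $\frac12$-cocoercive. Taking $x=e_j$ and $y=\ii e_j$
shows that \eqref{eq:S} fails. So cocoercivity and strict monotonicity together
do not ensure strong convergence.
\end{enumerate}
\end{example}

\section{Positioning with respect to the closest results}\label{sec:positioning}

Several ingredients have precedents. Transferring asymptotic behaviour between
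a flow and its proximal discretisation is the method of Passty
\cite{Passty1981} and G\"uler \cite{Guler1991}. A chain of slow quarter-turns
underlies the examples of Baillon \cite{Baillon1978} and Hundal
\cite{Hundal2004}. Kirchheim, Kopeck\'a and M\"uller \cite{KKM2009} bound
displacement by loss of norm, as in \eqref{eq:displacement}, for products of
projections onto finitely many subspaces of finite dimension or codimension.
Borwein, Sims and Tam \cite{BST2015} study norm convergence for another class
of simple data, lattice cones and affine sets. To our knowledge, the failure of
norm convergence for linear data with finitely many linear inequalities is new,
and so is the criterion \eqref{eq:S}.

The Douglas--Rachford counterexample of B\`ui and Combettes
\cite{BuiCombettes2020} is built from Hundal's cone. The example of B\`ui, Luo
and Wang \cite{BuiLuoWang2026} for two normal cones also uses a specially
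constructed cone. Bauschke and Tung \cite{BauschkeTung2026a,BauschkeTung2026b}
show that Ces\`aro means of firmly nonexpansive iterates, and of alternating
projections, need not converge strongly. The next corollary obtains the failure
of Douglas--Rachford iterates, of averaged iterates
\cite{GenelLindenstrauss1975}, and of their means from one firmly nonexpansive
map with two linear pieces.

\begin{corollary}\label{cor:DR}
Let $\Hi$ be separable and infinite-dimensional.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are a closed subspace $U$ and a set $K$, the intersection of a
closed subspace with one half-space, such that $U\cap K=\{0\}$ and the
following holds. For some $x^0$, the Douglas--Rachford sequence
\[
 x^{k+1}=x^k-P_Kx^k+P_U(2P_Kx^k-x^k),
\]
its shadows $P_Kx^k$, and the Ces\`aro means of both fail to converge strongly.
\item There is an orthogonal operator $Q$ on real $\ell^2$ such that, on an
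open dense set of starting points, the iterates of
$x\mapsto\frac12\bigl(x+Q(|x_1|,x_2,x_3,\dots)\bigr)$ do not converge strongly.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the data of Section~\ref{sec:halfspace}, and let $J=(I+A+N_C)^{-1}$.

(i) Let $U$ consist of the real sequences, let
$D=\operatorname{diag}(\omega_j)$, and put
\[
 K=\{\xi-\ii D\xi:\xi\in U,\ \ip a\xi\ge0\}.
\]
Write $x=p+\ii q$ and $Jx=p^++\ii q^+$, with $p,q,p^+,q^+\in U$. The resolvent
equation reads
\[
 q^+=q+Dp^+,\qquad p-p^+-D(q+Dp^+)\in N_C(p^+).
\]
The second relation is the optimality condition for $P_Kx=p^+-\ii Dp^+$. Hence
$P_UP_Kx+(I-P_U)(x-P_Kx)=Jx$, so the Douglas--Rachford map is $J$. Also
$\re P_Kx^k=\re x^{k+1}$. Apply Theorem~\ref{thm:halfspace}(ii).

(ii) The operator $Q=(I-A)(I+A)^{-1}$ is orthogonal. By \eqref{eq:resolvent}
with $\lambda=1$,
\[
 2Jx-x=Q\Bigl(x+2\,\frac{\max\{-\ip bx,0\}}{\norm b^2}\,b\Bigr).
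\]
Choose a real orthonormal basis whose first vector is $b/\norm b$, and apply
Corollary~\ref{cor:generic}.
\end{proof}

Finally, we return to FSPA. Its convergence theorem
\cite[Theorem~4.5]{DiazMillan2026} gives $x^k\to P_{S^*}(x^0)$ in norm. Besides
Assumption~\ref{ass:problem}, it suffices to have a continuous convex
constraint function with a Slater point and subgradients bounded on bounded
sets, and an oracle with bounded outputs that maximises $\ip{w}{x^k-z}$ over
$z\in C$ and $w\in T(z)$.

\begin{example}\label{ex:FSPA}
Keep the data of Section~\ref{sec:halfspace}, but use the half-ball
$C'=\{c\le0\}$, where $c(x)=\max\{-\ip ax,\norm x^2-1\}$. The vector $a$ is a
Slater point. A solution satisfies $Ax-\mu a+\nu x=0$ with $\mu\ip ax=0$.
Pairing with $x$ gives $\nu x=0$, so again $S^*=\{0\}$.

The function $z\mapsto\ip{Az}{x-z}=-\ip{Ax}{z}$ is linear. It is maximised over
$C'$ by normalising $P_C(-Ax)$, or by $0$ if that vector vanishes. Thus FSPA
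has an exact closed-form oracle on this infinite-dimensional problem, and it
converges strongly. On the other hand, all comparison curves in the proof of
\eqref{eq:shadow} lie in $C'$, so that estimate holds for $C'$ as well. Methods
(i)--(iv) of Proposition~\ref{prop:methods}, started at $e_m$ with $m$ large,
never come closer than $3/4$ to the solution.
\end{example}

\section{Conclusion}

For affine monotone variational inequalities with finitely many linear
constraints, one property of the linear part decides whether the classical
methods always converge in norm. If $A(I+A)^{-1}$ is angle-bounded, they do.
Otherwise four inequalities defeat all of them, and a device such as anchoring
is required. For a suitable compact skew operator one inequality suffices, and
averaging does not repair the failure.

The results concern bounded steps and methods satisfying \eqref{eq:MF}, and
they give no rate in the convergent case. Two questions remain open. Which
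operators admit a counterexample with exactly one constraint? And what replaces
\eqref{eq:S} for a maximum of finitely many convex quadratic constraints, as in
the tests of \cite{DiazMillan2026}?

\end{document}
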